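# On completing a rigid NL Lambek lexicon from generalized functor-argument data

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm RGC of Béchet and Foret turns generalized functor-argument structures into a grammar with variables and derivability constraints. We ask whether such constraints can be solved when some words already have types that must be kept. For classical categorial grammars this is a unification problem. For the product-free non-associative Lambek calculus we show that it is decidable and NP-complete, although every solution may have exponentially many distinct subtypes. Hardness holds already for one new word with one argument. That case is Lambek's join problem, and the algebraic criterion that solves it in the presence of product fails here. We show that the existence of a product-free join is NP-complete, that it is polynomial for a fixed number of types, and that joins of cubic size suffice.

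**Keywords** GRAMMATICAL INFERENCE, NON-ASSOCIATIVE LAMBEK CALCULUS, PARTIAL LEXICON, CONJOINABILITY, COMPLEXITY

## 1 Introduction and background

A lexicon is seldom learned from nothing. More often some words have types, and new words must be fitted to them. The algorithm RGC of Béchet and Foret (2005) shows what fitting means in the non-associative Lambek calculus $NL$: each argument slot receives a variable, and each example imposes sequents on these variables. RGC returns the sequents unsolved. We study whether they can be solved around a given lexicon.

**Categorial grammars.** Types are built with $/$ and $\backslash$ from primitive types, one of which is $S$. We write $\vdash$ for derivability in $NL$ (Lambek (1961)), without product or empty antecedents. It is a preorder on types, for which $C/B$ and $B\backslash C$ are increasing in $C$ and decreasing in $B$. A *rigid* grammar gives one type to each word. A *join* of a family of types is any type that all its members derive.

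**Completion.** An instance of the *completion problem* consists of a rigid grammar $G_0$ for some *known* words and a finite set $D$ of generalized functor-argument structures, which may also contain *new* words. The question is whether some rigid grammar extending $G_0$ generates $D$. For example, suppose that $D$ applies one new word to known words of types $A_1,\dots,A_k$ on its right, in two-word sentences. The solutions are then the types $S/J$ with $J$ a join of the $A_i$.

We prove the following.

- Completion is NP-complete (Theorems 9 and 11).
- The existence of a join is NP-complete, and polynomial for each fixed $k$ (Theorems 10 and 11). A family of size $n$ that has a join has one of size $O(n^3)$ (Lemma 7).
- With many new words, every completion may need exponentially many distinct subtypes (Theorem 12). The grammar itself therefore cannot serve as the NP certificate, even with sharing.

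**Earlier work.** For classical categorial grammars, completion is solved by the unification method of Buszkowski and Penn (1990). Consistent learning becomes NP-hard there when words may have several types or when structures are hidden (Costa Florêncio (2001, 2002)). Neither source of choice is present in our problem.

Lambek (1958) showed that two types linked by a chain of derivations, in either direction, have a join. Pentus (1994) identified this relation, for the associative calculus, with equality in the free group. For $NL$ with product the free quasigroup plays the same role (Foret (2003); see also Moortgat and Pentus (2007)). Example 1 shows that in product-free $NL$, having a join is not even a transitive relation. We know of no earlier decision procedure for it, or for completion.

Our main tool is a variant of the discrete Fréchet distance between walks in a tree. The hardness proof adapts the gadgets that Buchin et al. (2019) use for Fréchet centres of curves.

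**Organization of the paper.** Section 2 represents types by walks, called tracks. Section 3 gives the algorithm, and Section 4 its subroutine on tracks. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 contains final remarks.

## 2 From FA structures to tracks

### 2.1 FA structures

A *functor-argument (FA) structure* is a binary tree with words at its leaves, in which each internal node marks one daughter as the functor. The generalized application rules are

$$A/B,\ C\Rightarrow A\qquad\text{and}\qquad C,\ B\backslash A\Rightarrow A,\qquad\text{provided } C\vdash B.$$

A grammar *generates* a structure if these rules, applied with the marked functors, lead from the types of the leaves to $S$.

**Theorem 1 (Béchet and Foret (2003))** *For a binary tree of types $\Gamma$ and a primitive $p$, we have $\Gamma\vdash p$ iff these rules reduce $\Gamma$ to $p$.*

### 2.2 Types as strings

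A *letter* $\alpha=(C,\pm)$ consists of a type $C$, its *label*, and a sign. Put $(C,+)B=C/B$ and $(C,-)B=B\backslash C$. Every type is uniquely a string $\alpha_1\cdots\alpha_m p$ with $p$ primitive. Its *pairs* are $\alpha_1\alpha_2$, $\alpha_3\alpha_4$, and so on.

Write $\bar\alpha$ for $\alpha$ with the opposite sign. Write $\alpha\le\beta$ if the signs agree and the label of $\alpha$ derives that of $\beta$. Call $\beta\gamma$ *raising* if $\bar\gamma\le\beta$. The symbol $\rho$ always denotes a possibly empty string of raising pairs.

The next lemma is essentially known (Kandulski (1988), Aarts and Trautwein (1995)).

**Lemma 2** *The valid sequents between types are generated by the axioms $p\vdash p$ and the rules*

- *(match) if $\alpha\le\beta$ and $B\vdash A$, then $\alpha A\vdash\beta B$;*
- *(skip) if $\beta\gamma$ is raising and $A\vdash B$, then $A\vdash\beta\gamma B$.*

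**Proof:** Both rules are valid. By Theorem 1, $A\vdash p$ forces $A=p$. Suppose $A\vdash C/E$, the other slash being symmetric. Moving all arguments to the antecedent gives $\Delta[(A,E)]\vdash p$. Apply Theorem 1, consider the rule used at the node $(A,E)$, and move the arguments of $C$ back. Either $A=A_1/A_2$ with $E\vdash A_2$ and $A_1\vdash C$, or $E=E_2\backslash E_1$ with $A\vdash E_2$ and $E_1\vdash C$. These are (match) and (skip), with smaller premises. ■

Derivability is thus decided in polynomial time by tabulating pairs of subtypes. Also, $p\vdash B$ iff $B=\rho p$, and

$$\alpha Z\vdash B\iff B=\rho\beta B'\ \text{ with }\ \alpha\le\beta\ \text{ and }\ B'\vdash Z.\tag{1}$$

### 2.3 Walks and tracks

The rewriting $\alpha\bar\alpha B\to B$, allowed in any subtype, terminates, and its two critical pairs are trivial. So each type $A$ has a unique normal form $[A]$. By Lemma 2, $A\vdash B$ implies $[A]=[B]$. Each rewriting step relates comparable types. Hence two types of size at most $n$ with the same normal form are linked by at most $2n$ comparisons between types of size at most $n$.

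Normal types form a forest, with the primitives as roots and $v$ as the parent of $\alpha v$. The vertex $[\alpha B]$ is adjacent to $[B]$, and each neighbour of $[B]$ arises from exactly one letter with normal label.

The normal forms of the successive suffixes of $X$ form *the walk of $X$*, from $[X]$ at position $0$ to a root. Conversely, a type whose letters have normal labels can be *read off* any walk to a root. Below, "in the same order" allows consecutive items to be sent to the same position.

**Property 3** *Let $A\vdash X$. The vertices at even positions of the walk of $X$ occur in the same order in the walk of $A$. Those at odd positions of the walk of $A$ occur in the same order in the walk of $X$.*

**Proof:** Follow a derivation by Lemma 2 upwards. Each even suffix of $X$ appears opposite a suffix of $A$, and each odd suffix of $A$ appears opposite a suffix of $X$. ■

**Example 1** For $\alpha=(S,+)$ and a primitive $N$,

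$$N\ \vdash\ \alpha\bar\alpha N\ \dashv\ \alpha^2\bar\alpha^2N\ \vdash\ \alpha^3\bar\alpha^3N=S/(S/(S/(((N\backslash S)\backslash S)\backslash S))).$$

The third type has a join with the first, and also with the last. The first and last have none. Indeed, the walk of a join would visit $\bar\alpha^3N$, hence $\bar\alpha^2N$ at an even position, and this vertex is not on the walk of $N$.

**Definition.** A *track* is a walk $c=v_0m_1v_1\cdots m_kv_k$ with $k\ge0$. The $v_i$ are its *stations*, and $v_{i-1}m_iv_i$ is a *move through* $m_i$. The move is *closed* if $v_{i-1}=v_i$. Two tracks are *coupled*, written $c\bowtie d$, if their first stations are adjacent and their moves can be interleaved so that each move passes through the current station of the other track.

The current stations of coupled tracks remain adjacent. Coupling is preserved by graph homomorphisms. It is also preserved by *shortening* a track, that is, by deleting closed moves.

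Each pair of a type $X$ gives a move along its walk, and raising pairs give closed moves. The track $\mathrm{tr}(X)$ starts at $[X]$ and consists of the moves of the non-raising pairs. It ends at depth $0$ or $1$.

A *padding* $X^+$ of $X$ is obtained by inserting raising pairs, each after an even number of letters. Then $X\vdash X^+$ and $\mathrm{tr}(X^+)=\mathrm{tr}(X)$. Finitely many paddings of $X$ have a common padding, obtained by making all their insertions.

## 3 Algorithm on a partial lexicon

### 3.1 The constraints

Let $n$ be the size of the instance. Substituting $S$ for all other primitives, we may assume that solutions use only $S$ and the primitives of $G_0$.

A *template* for a new word $w$ is a type $T_w^0$ with variables, given by

$$T_w^i=(T_w^{i+1},\varepsilon_i)\,x_{w,i}\qquad(0\le i<r\le 2n).$$

The $x_{w,i}$ are distinct *slot variables*. The term $T_w^r$ is a primitive or, only if $r=2n$, a further variable. Every type is an instance of a template.

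Once templates are chosen, propagate types up the structures, as in RGC. This checks the slash directions and the type $S$ at each root, and yields one constraint at each internal node. Its left side is a ground type or some $T_w^i$ with $i<n$. Its right side is a ground type or a slot variable.

Constraints with a ground right side can be eliminated. If the left side is ground, check the constraint. Otherwise it is $T_w^i\vdash B$. Guess a decomposition $B=\rho\beta B'$ as in (1), with $\beta$ of sign $\varepsilon_i$. Replace the constraint by $B'\vdash x_{w,i}$ and $T_w^{i+1}\vdash C$, where $C$ is the label of $\beta$. The ground side shrinks, so the index $2n$ is never reached.

What remains is a system of polynomial size, with constraints

$$\text{(I)}\quad A\vdash x\quad(A\text{ ground}),\qquad\qquad\text{(II)}\quad\tau_x\,x\vdash y,$$

where $\tau_x\,x$ is the term $T_w^i$ whose slot is $x$. Call $x$ *anchored* if it occurs in a constraint (I). Let $H$ be the graph on the slot variables with an edge $xy$ for each constraint (II).

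### 3.2 The algorithm

For an assignment $\sigma$ of types to all variables, consider these conditions.

- **(a)** $\sigma$ satisfies the constraints (I).
- **(b)** $[\sigma(\tau_x\,x)]=[\sigma y]$ for every constraint (II).
- **(c)** There are tracks $c_x$, coupled along the edges of $H$, such that $c_x$ runs from $[\sigma x]$ to a vertex of depth at most $1$, and $c_x=\mathrm{tr}(\sigma x)$ when $x$ is anchored.

Call a component of $H$ *essential* if it has an edge and an anchored variable. For such a component, let $\Theta$ consist of the vertices $[\sigma x]$ for its variables and the vertices on the walks of its anchored values. Under (b), $\Theta$ is a finite subtree that contains an edge and a root.

**Nondeterministic algorithm for completion**

1. Guess templates and collect the constraints.
2. Reduce the constraints to the forms (I) and (II).
3. Guess $\sigma$ of polynomial size. Anchored values are written in full, and the others as graphs with shared subtypes.
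4. Check (a) and (b).
5. For each essential component, guess the last stations and check (c) with tracks in $\Theta$, by the procedure of Section 4.

Step 4 is polynomial, because normal forms of shared terms are computed bottom-up with one cancellation test per node.

## 4 Systems of tracks

A *track system* consists of a finite tree, a connected graph, and prescribed first and last stations for each node of the graph. For a nonempty set of *fixed* nodes, the whole track is prescribed. A solution gives tracks with the prescribed ends to the other nodes, so that adjacent nodes have coupled tracks. Solutions can be very long, so the procedure will guess only their cores.

**Definition.** A track $c$ *surrounds* a track $e=e_0u_1e_1\cdots u_ke_k$ if $c$ is a concatenation of nonempty blocks $B_0,\dots,B_k$, where $B_i$ consists of moves through $e_i$ and, for $i\ge1$, starts at $u_i$. If $c$ has a move, cut it into maximal blocks of moves through one vertex. The track that it thereby surrounds is its *core*.

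**Lemma 4**

1. *Suppose $c\bowtie d$ and $c$ has a move. The core of $c$ has at most as many moves as $d$. If $d$ also has a move, the two cores are coupled.*
2. *Suppose $e\bowtie e'$. Let $s,s'$ be adjacent vertices, adjacent respectively to the first stations of $e,e'$. Let $t,t'$ satisfy the same conditions for the last stations. Then there are coupled tracks $c$ from $s$ to $t$ and $c'$ from $s'$ to $t'$ that surround $e$ and $e'$.*
3. *Suppose finitely many tracks have the same ends and surround $e$. Then one track with these ends is coupled with every track that is coupled with any of them.*

**Proof of (1):** Cut the interleaving into maximal runs of moves of one track. All moves of the $j$th run pass through one vertex $z_j$, and $z_1z_2\cdots$ is a walk. The core of the track that moves first is a shortening of $z_1z_2z_3\cdots$, taken up to the last odd index. The other core is a shortening of $z_2z_3z_4\cdots$, taken up to the last even index. These two tracks are coupled by alternating their moves. Each move of the core of $c$ comes from a different run of $d$. ■

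**Proof of (2):** Start with $c=e'$ and $c'=e$. Let $B_i$ consist of the moves that $c$ makes while $c'$ rests at its station $e_i$. They pass through $e_i$, and for $i\ge1$ they start at $u_i$. If $B_i$ is empty, put a closed move through $e_i$ in it. Treat $c'$ symmetrically.

In a tree, the closed walk $s\,e_0\,e'_0\,s'\,s$ forces $s=e'_0$ or $s'=e_0$. In the first case $c$ already starts at $s$, and we prefix the move $s'e'_0e_0$ to the first block of $c'$. The second case is symmetric, and the last stations are adjusted in the same way. ■

**Proof of (3):** Replacing a move by a series of moves with the same ends, through the same vertex, preserves coupling. The $i$th blocks of the given tracks have the same ends. Concatenate their lists of intermediate stations. The resulting block is obtainable from each of them by such replacements. ■

**Property 5** *Solvability of track systems is in NP.*

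**Proof:** Check that along each edge the first stations are adjacent, and likewise the last stations. Guess which nodes have tracks without moves, and declare them fixed. Check coupling between adjacent fixed nodes, by reachability on pairs of positions. Let $F$ be the set of remaining nodes.

For each $x\in F$, guess the ends of a track $e_x$, adjacent to the respective ends prescribed for $x$. If $x$ has a fixed neighbour, guess all of $e_x$, with no more moves than that neighbour's track.

For each fixed neighbour of $x$, with track $d$, check that some track $c$ with the ends prescribed for $x$ surrounds $e_x$ and is coupled with $d$. This is reachability among polynomially many states. A state records the station of $c$, the current block, whether that block has a move yet, and the position in $d$.

Finally, solve recursively the system for the $e_x$ on each component of $F$, with the fully guessed tracks fixed. Each component contains such a track, by connectedness. Every round removes a node, and the maximum length of a fixed track never grows. The total time is therefore polynomial.

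If the system has a solution, its cores give successful guesses by Lemma 4(1). Conversely, suppose all checks succeed, so that by induction the $e_x$ exist. Each edge at $x\in F$ supplies a track with the prescribed ends that surrounds $e_x$, coupled with a track for the other endpoint. This comes from the check if that endpoint is fixed, and from Lemma 4(2) otherwise. Applying Lemma 4(3) at each $x$ in turn gives a solution. ■

## 5 Properties of the algorithm

The first lemma says that coupling is derivability up to padding. Given a bound $n$, call a letter *small* if its label has size at most $n$.

**Lemma 6 (Padding)** *Suppose $[\alpha X]=[Y]$. There are paddings with $\alpha X^+\vdash Y^+$ iff $\mathrm{tr}(X)\bowtie\mathrm{tr}(Y)$.*

*Suppose also that every odd-numbered letter of $X$ and $Y$ lies above a small letter for $\le$, and that $\alpha$ and every even-numbered letter lie below one. Then the insertions can have total size $O((\ell+1)n^2)$, where $\ell$ is the number of letters of $X$ and $Y$.*

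**Proof:** For necessity we may assume $\alpha X\vdash Y$, since padding preserves tracks. Use induction on the derivation. A (skip) does not change the tracks. For (match), we have $Y=\beta Y_1$ with $Y_1\vdash X$. If $Y_1$ is primitive, neither track has a move. Otherwise $Y_1=\gamma Y'$, and $\mathrm{tr}(Y')\bowtie\mathrm{tr}(X)$ by induction. The move of $\beta\gamma$, if present, passes through $[Y_1]=[X]$, so it can be made first.

For sufficiency we assume the hypothesis on small letters, which always holds for large $n$. We use two operations on a valid sequent $\delta X\vdash Y$ with $\delta$ small.

- *Exchange.* We have $\bar\delta Y\vdash\bar\delta\delta X$, and $\bar\delta\delta X$ is a padding of $X$.
- *Change of letter.* If $\eta\le\delta$, then $\eta X\vdash Y$. If $\delta\le\eta$, then $\eta(\bar\eta\delta X)\vdash\eta\bar\eta Y$, where $\bar\eta\delta X$ and $\eta\bar\eta Y$ are paddings. By following a chain of comparisons, we can therefore replace $\delta$ by any small $\eta$ with $[\eta X]=[Y]$. The insertions have size $O(n^2)$.

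We show by induction on $\ell$ that coupling implies $\delta X^+\vdash Y^+$ for some small $\delta$. By exchange, we may interchange $X$ and $Y$.

If one type, say $Y$, begins with a raising pair, remove it, apply induction, and use (skip).

Otherwise, suppose the interleaving has a first move, belonging say to $Y=\beta\gamma Y'$. Then $[\gamma Y']=[X]$. Apply induction to $Y'$ and $X$, and change to a small letter above $\gamma$. This gives $\gamma Y'^+\vdash X^+$. Hence $\delta X^+\vdash\beta\gamma Y'^+$ for a small $\delta\le\beta$.

In the remaining case neither type has a pair. Their normal forms are adjacent, so we may take $X=p$ and $Y=\beta p$. Any small $\delta\le\beta$ works.

A last change, to a small letter above $\alpha$, gives $\alpha X^+\vdash Y^+$. Each step has cost $O(n^2)$. ■

**Lemma 7 (Small joins)** *Let $X$ be a join of a nonempty family of total size $n$. The family has a join of size $O(n^3)$ whose track is a shortening of $\mathrm{tr}(X)$.*

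**Proof:** We simplify joins and common lower bounds by mutual recursion on the size of the family, preserving normal forms.

*A lower bound $E$.* If $E$ is primitive, keep it. Otherwise $E=\alpha Z$, and by (1) each member of the family is $\rho\beta B$ with $\alpha\le\beta$ and $B\vdash Z$. Simplify the label of $\alpha$ as a lower bound of the labels of these $\beta$. Simplify $Z$ as a join of these $B$.

*A join $X$.* Fix a derivation from each member, and delete the pairs of $X$ that are skipped in all of them. Every remaining letter is matched in some derivation. In a remaining pair $\beta\gamma$, the label $C$ of $\beta$ is a join of the labels matched with it. The label $E$ of $\gamma$ is a lower bound of those matched with it. Simplify them to $C'$ and $E'$. Simplify the label of a final unpaired letter as a join. All uses of (match) remain valid.

If $\beta\gamma$ was raising, so that $E\vdash C$, we restore this property. If $E$ is primitive, then $\mathrm{tr}(C)$ is the one-vertex track $E$. So is $\mathrm{tr}(C')$, and hence $E\vdash C'$. Otherwise write $E=\alpha Z$ and $E'=\alpha'Z'$. Lemma 6 gives $\mathrm{tr}(Z)\bowtie\mathrm{tr}(C)$, hence $\mathrm{tr}(Z')\bowtie\mathrm{tr}(C')$. We can therefore pad $Z'$ and $C'$ to obtain $E'\vdash C'$. This lowers $E'$ and raises $C'$, so the matches survive.

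The result is a join. Every pair that was raising has been deleted or is still raising, so its track is a shortening of $\mathrm{tr}(X)$.

Each letter kept, at any depth of nesting, is matched with its own letter occurrence in the original family. Thus at most $n$ letters are kept, and the matches supply the hypothesis on small letters in Lemma 6. Restoring a pair costs $O(n^2)$ for the pair and for each outermost letter of its labels. The total is $O(n^3)$. ■

**Property 8** *The system (I), (II) is solvable iff some assignment satisfies (a), (b) and (c).*

**Proof:** A solution satisfies the conditions with $c_x=\mathrm{tr}(\sigma x)$, by Lemma 6.

Conversely, for each unanchored slot $x$, extend $c_x$ to the root if necessary, and replace $\sigma x$ by the type read off this walk. Normal forms do not change, and the new track is a shortening of $c_x$. For each constraint (II), Lemma 6 now gives paddings $X^+$ of $\sigma x$ and $Y^+$ of $\sigma y$ with $\sigma(\tau_x)X^+\vdash Y^+$.

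Let $\sigma^*$ give each slot a common padding of all the paddings chosen for it, and leave the other variables unchanged. Constraints (I) persist. Raising the slot values lowers every $T_w^i$, so $\sigma^*(\tau_x)\le\sigma(\tau_x)$. Hence

$$\sigma^*(\tau_x\,x)\ \vdash\ \sigma(\tau_x)X^+\ \vdash\ Y^+\ \vdash\ \sigma^*y.\qquad■$$

**Theorem 9 (Completion)** *The algorithm of Section 3 is correct. The completion problem is therefore in NP.*

**Proof:** Under (b), condition (c) is automatic on inessential components. This is clear for an isolated variable. In a component without anchored variables, use the shortest paths to the root, omitting the last edge when the length is odd. For adjacent variables one path extends the other by an initial edge, so the tracks are coupled. Soundness now follows from Property 8.

For completeness, start with a solution $\sigma$. Replace its anchored values by joins of polynomial size, using Lemma 7. Conditions (a), (b) and (c) persist.

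On an essential component the tracks can be taken in $\Theta$. To see this, consider a vertex at distance $j$ from its nearest point $u\in\Theta$. Send it to $u$ if $j$ is even, and to a fixed neighbour of $u$ in $\Theta$ if $j$ is odd. This is a graph homomorphism fixing $\Theta$.

It remains to compress the other values. We use a standard device from unification modulo cancellation rules (compare Hullot (1980)). Let $V$ consist of the normal forms of the subtypes of anchored values, and of the $[\sigma t]$ for subterms $t$ of templates. It has polynomially many elements. Define $\theta$ on normal types by $\theta p=p$ and

$$\theta((a,\varepsilon)v)=\begin{cases}(\theta a,\varepsilon)\,\theta v&\text{if }(a,\varepsilon)v\in V,\\ S&\text{otherwise.}\end{cases}$$

With sharing, all values of $\theta$ have polynomial size.

Suppose $a,v,u\in V$ and $[(a,\varepsilon)v]=u$. Then $u=(a,\varepsilon)v$ or $v=(a,-\varepsilon)u$. In both cases $[(\theta a,\varepsilon)\theta v]=[\theta u]$. By induction, $[\theta[B]]=[B]$ for every subtype $B$ of an anchored value.

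Let $\sigma'$ agree with $\sigma$ on anchored variables, and put $\sigma'z=\theta[\sigma z]$ elsewhere. The same induction gives $[\sigma't]=[\theta[\sigma t]]$ for all subterms $t$ of templates. Thus $\sigma'$ satisfies (a) and (b).

On $\Theta\subseteq V$, the map $v\mapsto[\theta v]$ is a graph homomorphism into the corresponding tree for $\sigma'$. It fixes the root and the anchored tracks, and sends $[\sigma x]$ to $[\sigma'x]$. So step 5 succeeds for $\sigma'$, in nondeterministic polynomial time by Property 5. ■

**Theorem 10 (Few types)** *For each fixed $k$, whether $k$ types have a join is decidable in polynomial time.*

**Proof:** Let $L$ and $U$ range over nonempty sets of at most $k$ subtypes of the input, each set having a common normal form. There are $n^{O(k)}$ such sets. We compute three predicates, by increasing maximum size of the types involved:

- $J(L)$: $L$ has a join;
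- $M(U)$: $U$ has a lower bound;
- $P(L,U)$: some lower bound of $U$ derives some join of $L$.

Define a graph on these sets. To leave $L$, select some members, at least one. Write each as $A=\alpha\rho\alpha'A'$, with a common sign for the $\alpha$ and a common sign for the $\alpha'$, and replace it by $A'$. Let $L_1$ and $U_1$ be the sets of labels of the $\alpha$ and of the $\alpha'$.

- There is a *silent* arc if the two signs are opposite and $P(L_1,U_1)$ holds.
- There is an arc *emitting* the move $[A]\,[\alpha'A']\,[A']$ if all members are selected and $J(L_1)$ and $M(U_1)$ hold.

A set is *final* if it is $\{p\}$, or if its members are of the form $\alpha\rho p$, where the $\alpha$ have a common sign and their labels have a join.

By Lemma 2 and (1), the arcs describe how the derivations can cross one pair of a join, apart from pairs that all of them skip. Thus the track of every join of $L$ is emitted by a path from $L$ to a final set. Conversely, such a path yields a join whose track is a shortening of the emitted one. This decides $J(L)$.

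Call a set $L'$ a *tail* of $U$ if the members of $U$ can be written $\rho\beta B$, where the $\beta$ have a common sign, their labels have a lower bound, and the $B$ form $L'$. By (1), $M(U)$ holds iff $U$ has a primitive lower bound or a tail with a join.

By Lemma 6, $P(L,U)$ holds iff the normal forms agree and one of the following holds:

- $U$ has a primitive lower bound $p$, and there is a silent path from $L$ to $\{p\}$;
- there are paths to final sets, from $L$ and from a tail of $U$, that emit coupled tracks.

The last condition is reachability on pairs of sets. All the predicates consulted concern smaller types. ■

## 6 Lower bounds

**Theorem 11 (Hardness)** *The existence of a join is NP-complete, even over one primitive type. Completion is therefore NP-complete, even for one new word and two-word sentences.*

**Proof:** Membership in NP follows from Lemma 7. We reduce from the following NP-complete problem (Räihä and Ukkonen (1981)): do given strings $s_1,\dots,s_k$ over $\{a,b\}$ have a common supersequence of length $K$? We may assume that $K$ is positive and at most their total length.

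Let $u_j$ be $s_j$ with $c$ inserted after every symbol. Put

$$u_0=(cd)^K,\qquad V=(abcd)^K,\qquad V'=(bacd)^K.$$

Call a string *good* if it is a subsequence of $V$ and $V'$ and a supersequence of $u_0,\dots,u_k$. The conditions on $u_0$, $V$ and $V'$ force the form $t_1cd\cdots t_Kcd$, where each $t_i$ is $a$, $b$ or empty. So a good string exists iff the instance is positive.

Regard $a,b,c,d$ as positive letters with distinct normal labels built from $S$. Define blocks $\mathrm{opt}(\lambda)=\lambda^2\bar\lambda^2$ and $\mathrm{obl}(\lambda)=\lambda^3\bar\lambda^3$, and extend both maps to strings. Our family consists of $\mathrm{opt}(V)S$, $\mathrm{opt}(V')S$ and, for each $u_j=\lambda_1\cdots\lambda_m$ with $0\le j\le k$, the type

$$\mathrm{opt}(V)\,\mathrm{obl}(\lambda_1)\,\mathrm{opt}(V)\cdots\mathrm{obl}(\lambda_m)\,\mathrm{opt}(V)\,S.$$

Let $X$ be a join. Record $\lambda$ whenever the walk of $X$ visits $\bar\lambda^2S$, and delete immediate repetitions. Call the result $e$. These visits are at even positions, so $e$ is a subsequence of $V$ and $V'$ by Property 3. By the same property, the walk visits $\bar\lambda^3S$ for the successive letters of each $u_j$. Consecutive letters of $u_j$ differ, so $u_j$ is a subsequence of $e$. Thus $e$ is good.

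Conversely, let $e$ be good. In each member of the family, select blocks that spell $e$ and include all its obl blocks. For every $Y$,

$$\mathrm{opt}(\lambda)Y\vdash\mathrm{obl}(\lambda)Y\qquad\text{and}\qquad\mathrm{opt}(\lambda)Y\vdash\lambda\bar\lambda Y.$$

Apply the first sequent to the selected opt blocks and the second to the unselected ones. Blocks have even length, so their contexts are increasing. Each member therefore derives a padding of $\mathrm{obl}(e)S$, and a common padding is a join. ■

**Theorem 12 (Long solutions)** *For every $n\ge1$ there is a solvable instance, with $O(n^2)$ two-word structures and $O(n)$ known types of size $O(n)$, in which every solution has a type with at least $2^n$ distinct subtypes.*

**Proof:** *The instance.* Put $\alpha=(S,+)$, $\beta=(S/S,+)$, $R=8n$, and $g_i=\alpha^{n-i}S$ for $0\le i<n$. We use the following rays from the root $S$. The ray $\mathsf b$ applies $\alpha$ forever. The ray $\mathsf m_i$ follows $\mathsf b$ as far as $g_i$, then applies $\beta$ forever. Define strings of rays by $w_0=\mathsf b$ and $w_{i+1}=w_i\mathsf m_iw_i$.

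We build a graph with these *main* nodes, joining any two on consecutive levels.

| node | level $\ell$ | string |
|---|---|---|
| $x_i$ ($i\le n$) | $3i$ | $w_i$ |
| $y_i$ ($i<n$) | $3i+1$ | $w_i\mathsf m_i$ |
| $y'_i$ ($i<n$) | $3i+1$ | $\mathsf m_iw_i$ |
| $z_i$ ($i<n$) | $3i+2$ | $w_{i+1}$ |

Further nodes, the *guards*, are attached by fresh paths. Here $\ell$ is the level of the main node concerned.

- Each of $x_0,y_i,y'_i$ has a *pulling* guard at distance $2R$. Its target is the vertex of depth $3R-\ell+1$ on $\mathsf b$ for $x_0$, and on $\mathsf m_i$ otherwise.
- Each of $y_i,y'_i,z_i$ has an *ordering* guard at distance $r=R-\ell-(n-i)-1\ge n+3$. The respective lists of targets are $(\alpha g_i,\beta g_i)$, $(\beta g_i,\alpha g_i)$ and $(\alpha g_i,\beta g_i,\alpha g_i)$.

A node is even or odd according to its distance from $x_0$, and its *home* is accordingly $S$ or $\alpha S$. Every node is a new word. Each guard also has a known word, whose type is read off the shortest walk from the guard's home through its targets to $S$.

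The sample applies each node to each neighbour, and each guard to its known word. Even nodes take their argument on the right, and odd nodes on the left. A node $v$ therefore has type $S/X_v$ or $X_v\backslash S$. In any solution the tracks $\mathrm{tr}(X_v)$ are coupled along edges.

*Every solution is long.* Say that a main node of level $\ell$ *reads* a string of rays if its track has stations, in that order, at or below the vertices of depth $R-\ell$ on those rays.

If two nodes are at distance $j$, any sequence of stations of one is followed, in the same order and within distance $j$, by stations of the other. A string read at a main node is therefore read at its neighbours on the next level. By Property 3, the pulling guards make $x_0$ read $\mathsf b$, and make $y_i$ and $y'_i$ read $\mathsf m_i$. By the same property, the ordering guards prevent $y_i$, $y'_i$ and $z_i$ from reading $\mathsf m_i\mathsf b$, $\mathsf b\mathsf m_i$ and $\mathsf m_i\mathsf b\mathsf m_i$ respectively.

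Suppose $x_i$ reads $w_i$, which begins and ends with $\mathsf b$. Then $y_i$ reads $w_i\mathsf m_i$ and $y'_i$ reads $\mathsf m_iw_i$. The node $z_i$ reads both, with no $\mathsf b$ between the two visits to $\mathsf m_i$. So it reads $w_{i+1}$, as does $x_{i+1}$. Finally $x_n$ reads $w_n$. Its slot thus has at least $2^n$ letters, and its suffixes are distinct subtypes.

*There is a solution.* We verify Property 8, giving each guard's slot its known type and every other slot its home. Conditions (a) and (b) are immediate.

For (c), give each main node the list of vertices of depth $R-\ell$ on the rays of its string. Along each edge, match the list at the smaller level with its evident copy in the other list. As long as an entry of depth at least $2$ is unmatched on some edge, insert its parent in the other list and match the two, preserving order. This terminates, since each insertion creates finitely many new demands, all of smaller depth.

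Each main track starts at home and visits its entries in turn by shortest paths, returning home after each. Excursions to a vertex and to its parent are coupled by following one another out and back. So adjacent main tracks are coupled.

Call $R-\ell-\mathrm{depth}(v)$ the *deficit* of an entry $v$ at level $\ell$. An insertion towards the previous level increases it by $2$, and one towards the next level preserves it. All original entries are matched towards the next level, so inserted entries have deficit at least $2$.

Consider now $y_i$, $y'_i$ or $z_i$. An entry originating from $\mathsf m_k$ with $k>i$ has deficit at least $6(k-i)-2\ge2(k-i)+2$, and this ray leaves $\mathsf b$ only $k-i$ steps above $g_i$. It follows that all inserted entries, and both homes, are within $r-1$ of $g_i$. They are thus within $r$ of both $\alpha g_i$ and $\beta g_i$. The original entries from $w_i$ are at distance $r$ from $\alpha g_i$, and the one from $\mathsf m_i$ is at distance $r$ from $\beta g_i$.

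An ordering guard can therefore stay within $r$ of its main track, moving only while the latter is at home. A pulling guard stays within $2R$ by making its whole excursion while the main track rests at the corresponding original entry.

It remains to give tracks to the interior nodes of each attaching path. The current stations along the path form a walk, initially alternating between the two homes. An interior node can move by a flip $u\,v\,u\to u\,v'\,u$. In a tree, any two walks with the same length and ends are connected by flips: slide the backtracks to one end, one at a time, and flip them onto a fixed edge.

Suppose an end of a path of length $j$ must move from $v$ to $v'\ne v$ through $m$. Both $v$ and $v'$ are within $j$ of the other end, so $m$ is within $j-1$. Flips therefore bring the adjacent node to $m$, and the move can be made. When both ends have finished, flips bring all nodes home. This proves (c). ■

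## 7 Conclusion and remarks

New words can be fitted to a given rigid $NL$ lexicon effectively, and deciding whether this is possible is NP-complete. Equations between normal forms do not suffice for the decision, and the types themselves may be too large to guess. The algorithm needs only the equations, small joins for the anchored slots, and cores of tracks.

Membership in NP extends to samples of strings or bracketed strings, and to grammars with at most $k$ types per word. One guesses the FA structures and which occurrences share a type, renames the occurrences accordingly, and applies Theorem 9. For rigid grammars, hardness also extends to strings, since the known types of Theorem 11 have the form $C/B$ and cannot take the new word on their left.

Our proofs use the fact that raising a slot never destroys a positive example. This fails for negative examples, and we leave completion with negative examples open.

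## References

Aarts, E. and K. Trautwein. 1995. Non-associative Lambek categorial grammar in polynomial time. *Mathematical Logic Quarterly* 41:476–484.

Béchet, D. and A. Foret. 2003. k-valued non-associative Lambek grammars are learnable from function-argument structures. In *Proceedings of WoLLIC 2003*, Electronic Notes in Theoretical Computer Science.

Béchet, D. and A. Foret. 2005. On rigid NL Lambek grammars inference from generalized functor-argument data. In *Proceedings of FG-MoL 2005*. CSLI Publications.

Buchin, K., A. Driemel, J. Gudmundsson, M. Horton, I. Kostitsyna, M. Löffler and M. Struijs. 2019. Approximating (k, ℓ)-center clustering for curves. In *Proceedings of SODA 2019*. arXiv:1805.01547.

Buszkowski, W. and G. Penn. 1990. Categorial grammars determined from linguistic data by unification. *Studia Logica* 49:431–454.

Costa Florêncio, C. 2001. Consistent identification in the limit of any of the classes k-valued is NP-hard. In *Proceedings of LACL 2001*, LNAI 2099.

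Costa Florêncio, C. 2002. Consistent identification in the limit of rigid grammars from strings is NP-hard. In *Proceedings of ICGI 2002*, LNAI 2484.

Foret, A. 2003. On the computation of joins for non associative Lambek categorial grammars. In *Proceedings of UNIF 2003*.

Hullot, J.-M. 1980. Canonical forms and unification. In *Proceedings of CADE-5*, LNCS 87.

Kandulski, M. 1988. The non-associative Lambek calculus. In W. Buszkowski, W. Marciszewski and J. van Benthem, eds., *Categorial Grammar*. John Benjamins.

Lambek, J. 1958. The mathematics of sentence structure. *American Mathematical Monthly* 65:154–170.

Lambek, J. 1961. On the calculus of syntactic types. In R. Jakobson, ed., *Structure of Language and its Mathematical Aspects*, pages 166–178. American Mathematical Society.

Moortgat, M. and M. Pentus. 2007. Type similarity for the Lambek-Grishin calculus. In *Proceedings of Formal Grammar 2007*.

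Pentus, M. 1994. The conjoinability relation in Lambek calculus and linear logic. *Journal of Logic, Language and Information* 3:121–140.

Räihä, K.-J. and E. Ukkonen. 1981. The shortest common supersequence problem over binary alphabet is NP-complete. *Theoretical Computer Science* 16:187–198.
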